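# A Short Proof of the Limit Theorem for Self-Normalized Sup-Norms of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be a kernel estimator of a density $f$ on the line and let $0<\beta<1/2$. Giné, Koltchinskii and Sakhanenko proved that the supremum of $|f_n-f|/f_n^\beta$ over $\{f_n\ge a_n^{-1}\}$, centered and normed by functions of the sample, has a double exponential limit. We give a short proof of their theorem under part of their hypotheses. The density is bounded and positive, with small relative oscillations. The kernel has compact support, bounded variation and an autocorrelation of Pickands type. The bandwidth $h_n$ lies between $n^{c-1}$ and $n^{-c}$, $a_n\to\infty$ is $O((nh_n)^\theta)$ with $\theta<1$, and the bias is negligible. The proof uses one Gaussian coupling on the whole line and Anderson's inequality on independent blocks. It needs no entropy bounds and no earlier theorem on weighted suprema.

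*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 62G20, 60G70.
*Key words and phrases.* Kernel density estimator, self-normalized sup-norm, Gumbel law, Anderson's inequality.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with density $f$ and distribution function $F$, a kernel $K$ and a bandwidth $h=h_n$, put

$$f_n(t):=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big). \tag{1.1}$$

Bickel and Rosenblatt [2] found the limit law of the maximal deviation of $f_n$ on a bounded interval. Giné, Koltchinskii and Sakhanenko [4, Theorem 1] obtained a version on sets that grow to the whole line, in which the set, the weight and the constants are all computed from the sample. The purpose of this note is to give a simpler proof of their theorem.

The proof in [4] rests on two long papers. From [6] it takes a division of the line into three regions, treated by tail estimates, binomial estimates and moment bounds for Vapnik–Červonenkis classes. From [5] it takes a limit theorem for deterministic weights, which in turn requires a theorem on weighted suprema of stationary Gaussian processes. Giné and Nickl [7] remark on how much more technical the whole line makes the proofs. The closest later work we know is by Kartashov and Sakhanenko [8, 9]. As described in their abstracts, these papers use the Komlós–Major–Tusnády (KMT) coupling to obtain the Gaussian reduction, and the sufficiency part of the theorem of [5], under simpler assumptions. They concern deterministic weights and centering at $\mathbb Ef_n$.

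Our argument rests on three observations.

1. Measured against $f\vee a_n^{-1}$, the KMT error is polynomially small on all of $\mathbb R$. So a single estimate gives both the Gaussian approximation and the control of $f_n/f$, and the tails need no separate treatment.
2. The approximating Gaussian process need not be made stationary path by path, as it is in [2]. It is already independent on separated blocks. On each block its covariance lies between two multiples of a stationary one, so Anderson's inequality gives its tail.
3. The block probabilities add up to the integral that defines the centering. One elementary lemma on this integral gives the limit law and also locates the random centering.

Combining KMT with integration by parts and the Brownian modulus of continuity is an old device (see Silverman [14], and also [8]). Blocks separated by gaps are standard in extreme value theory [11]. The centering integral is due to [5].

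We work under the following hypotheses.

**(D)** $f$ is bounded, continuous and strictly positive, and for every $k>0$,

$$\sup_{f(t)\ge \eta^k,\ |s-t|\le \eta}\Big|\frac{f(s)}{f(t)}-1\Big|=o\Big(\frac1{|\log \eta|}\Big)\quad\text{as }\eta\to0.$$

**(K$_\alpha$)** $K$ has bounded variation, vanishes outside $[-1/2,1/2]$ and has integral 1. The function $r(t):=\|K\|_2^{-2}\int K(u)K(u+t)\,du$ satisfies $r(t)=1-C|t|^\alpha+o(|t|^\alpha)$ as $t\to0$, for some $C>0$ and $0<\alpha\le2$, and $\sup_{|t|>\varepsilon}|r(t)|<1$ for every $\varepsilon>0$.

**(H)** For some $c>0$ and all large $n$, $\ n^{c-1}\le h_n\le n^{-c}$.

Each follows from the hypothesis of the same name in [4]. We do not need the piecewise monotonicity of $f$, part a) of condition (D) in [4], the integrability of $f^p$ for some $p<1$, or the regular variation of $h_n$.

Let $H_\alpha$ be Pickands' constant (so $H_2=1/\sqrt\pi$; the value $\sqrt\pi$ in [4] is a misprint), and set

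$$\Psi(u)=\Psi_\alpha(u):=\sqrt{2/\pi}\;C^{1/\alpha}H_\alpha\,u^{2/\alpha-1}e^{-u^2/2}. \tag{1.2}$$

We finish this section by listing the results that we quote. All are classical.

**Theorem 0.**

(a) (KMT [10].) *For each $n$, the sample and a Brownian motion $W$ on $[0,1]$ can be defined on one probability space so that the empirical distribution function $F_n$ satisfies*

$$\sqrt n(F_n-F)=W\circ F-W(1)F+R_n,\qquad \|R_n\|_\infty=O_P(n^{-1/2}\log n).$$

(b) (Lévy [12].) *With $\omega(x):=\sqrt{x\log(e/x)}$, which increases on $(0,1]$, the supremum of $|W(v)-W(u)|/\omega(v-u)$ over $0\le u<v\le1$ is a.s. finite.*

(c) (Anderson [1].) *If $\zeta_1,\zeta_2$ are continuous centered Gaussian processes on a compact interval and $\operatorname{Cov}\zeta_2-\operatorname{Cov}\zeta_1$ is positive semidefinite, then $\Pr\{\sup|\zeta_1|>u\}\le\Pr\{\sup|\zeta_2|>u\}$ for all $u$.*

(d) (Pickands [13]; see [11, Theorem 12.2.9].) *Let $\xi$ be a continuous centered stationary Gaussian process with covariance $r$ as in (K$_\alpha$). For each fixed $\lambda>0$, $\ \Pr\{\sup_{[0,\lambda]}\xi>u\}\sim\lambda\Psi(u)/2$ as $u\to\infty$.*

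(e) (Borell [3].) *A continuous centered Gaussian process $\zeta$ on a compact set, with maximal variance $\sigma^2$, satisfies $\Pr\{\sup\zeta>u\}\le\exp\{-(1+o(1))u^2/(2\sigma^2)\}$ as $u\to\infty$.*

If $\xi$ goes both above $u$ and below $-u$ on $[0,\lambda]$, then $\sup_{s,t\in[0,\lambda]}(\xi(s)-\xi(t))>2u$. The variance of $\xi(s)-\xi(t)$ is at most $2-2\min r<4$, so by (e) this event has probability $o(\Psi(u))$. Hence (d) has the two-sided form

$$\Pr\Big\{\sup_{[0,\lambda]}|\xi|>u\Big\}\sim\lambda\Psi(u)\quad\text{as }u\to\infty. \tag{1.3}$$

## 2. The limit theorem

Fix $0<\beta<1/2$, and write $D_a:=\{f\ge a^{-1}\}$ and $\hat D_a:=\{f_n\ge a^{-1}\}$. As in [4], we take

$$a_n\to\infty,\qquad a_n=O\big((nh_n)^\theta\big)\ \text{ for some }\theta\in(0,1). \tag{2.1}$$

With $\bar f:=f\vee a_n^{-1}$, the condition on the bias is

$$\big\|(\mathbb Ef_n-f)/\bar f^{\beta}\big\|_\infty=o\big((nh_n|\log h_n|)^{-1/2}\big). \tag{2.2}$$

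This is the case $\gamma=\beta$ of condition (2.3) in [4]. Let $\hat A_n$ be the largest solution $u$ of

$$\hat\Lambda(u):=\int_{\hat D_{a_n}}\Psi\Big(\frac u{\hat w(y)}\Big)dy=h_n,\qquad\text{where }\ \hat w:=\Big(\frac{f_n}{\|f_n\|_\infty}\Big)^{1/2-\beta}. \tag{2.3}$$

We shall see that it exists with probability tending to 1; otherwise set $\hat A_n=1$. (For $\alpha<2$ the equation can also have a root near 0, since $\Psi(0)=0$. The root meant in [4] is the one in the range where $\hat\Lambda$ decreases.)

**Theorem 1.** *Assume (D), (K$_\alpha$), (H), (2.1) and (2.2), and let*

$$T_n:=\frac{\sqrt{nh_n}}{\|K\|_2\|f_n\|_\infty^{1/2-\beta}}\sup_{t\in\hat D_{a_n}}\frac{|f_n(t)-f(t)|}{f_n^\beta(t)}.$$

*Then $\Pr\{\hat A_n(T_n-\hat A_n)\le x\}\to\exp\{-e^{-x}\}$ for every $x\in\mathbb R$.*

We prove two lemmas, then a Gaussian form of the theorem, and then the theorem itself. Conditions (D), (K$_\alpha$), (H) and (2.1) are in force throughout, and inequalities are meant for large $n$. By (H), $|\log h|\asymp\log n$.

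Condition (D) enters through the following consequence: for every fixed $L>0$,

$$\sup_{|s-t|\le Lh}\frac{|f(s)-f(t)|}{\bar f(t)}=o\Big(\frac1{\log n}\Big). \tag{2.4}$$

Indeed, choose $k$ with $(Lh)^k\le1/n$. If $f(s)\vee f(t)\ge1/n$, apply (D) with $\eta=Lh$ at the point where $f$ is larger. Otherwise the quotient is at most $a_n/n=O(n^{\theta-1})$.

We work on the probability space of Theorem 0(a) and define

$$Z_n(t):=\frac{\sqrt{nh}}{\|K\|_2}\big(f_n(t)-\mathbb Ef_n(t)\big),\qquad G_n(t):=\frac1{\|K\|_2\sqrt h}\int K\Big(\frac{t-s}h\Big)\,dW(F(s)).$$

By integration by parts the last integral equals $\int W(F(t-hu))\,dK(u)$, so $G_n$ is a continuous centered Gaussian process.

**Lemma 1.** *For some $b>0$,*

$$\big\|(Z_n-G_n)/\bar f^{1/2}\big\|_\infty=O_P(n^{-b})\qquad\text{and}\qquad\big\|(f_n-f)/\bar f\big\|_\infty=o_P(1/\log n).$$

*Proof.* Let $V$ be the total variation of $K$. By the Jordan decomposition, $K$ is a signed mixture, of total mass at most $V$, of indicators of subintervals of $[-1/2,1/2]$. Hence, for each of the functions $g=W\circ F,\ F,\ R_n$,

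$$\Big|\int K\Big(\frac{t-s}h\Big)dg(s)\Big|\le V\sup_{s,s'\in[t-h,t+h]}|g(s)-g(s')|.$$

By (2.4), $F(t+h)-F(t-h)\le3h\bar f(t)$, and $1/n\le3h\bar f(t)\le1$. Also, $Z_n$ is obtained from $G_n$ on replacing $W\circ F$ by $\sqrt n(F_n-F)$. So parts (b) and (a) of Theorem 0 give, uniformly in $t\in\mathbb R$,

$$|G_n(t)|\le O_P(1)\sqrt{\bar f(t)\log n},\qquad |Z_n(t)-G_n(t)|\le O_P(1)\Big(\sqrt h\,\bar f(t)+\frac{\log n}{\sqrt{nh}}\Big).$$

Now $\bar f$ is bounded, $\bar f\ge a_n^{-1}$, and both $h$ and $a_n/(nh)$ are at most a negative power of $n$. This proves the first claim. It also shows that

$$\big\|(f_n-\mathbb Ef_n)/\bar f\big\|_\infty=O_P\Big(\sqrt{\frac{a_n\log n}{nh}}\Big)=o_P(1/\log n).$$

Finally, $\|(\mathbb Ef_n-f)/\bar f\|_\infty=o(1/\log n)$ by (2.4). □

The deterministic counterparts of the quantities in (2.3) are

$$m:=\|f\|_\infty,\qquad w:=(f/m)^{1/2-\beta}\le1,\qquad\Lambda(u):=\int_{\mathbb R}\Psi\Big(\frac u{w(y)}\Big)dy.$$

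Put $q:=(1/2-\beta)^{-1}$, so that $\int w^q=1/m$. Fix $z_0>0$ such that $z^q\Psi(z)$, and hence $\Psi(z)$, decreases strictly on $[z_0,\infty)$.

**Lemma 2.** *For large $n$ there is a unique $A_n\ge z_0$ with $\Lambda(A_n)=h$, and $A_n^2\sim2|\log h|$. Let $u_n=A_n+x/A_n$ with $x\in\mathbb R$ fixed, let $\delta_n=o(1/\log n)$ be real numbers, and let $S_n\supset\{f\ge m/2\}$ be Borel sets. Then*

$$\frac1h\int_{S_n}\Psi\Big(\frac{e^{\delta_n}u_n}{w(y)}\Big)dy\to e^{-x}.$$

*Proof.* For $u\ge z_0$ and $w\le\rho\le1$ we have $\Psi(u/w)\le(w/\rho)^q\Psi(u/\rho)$. Therefore, for $0<\rho\le1$ and $0<\sigma<1$,

$$\int_{\{w\le\rho\}}\Psi(u/w)\le\frac{\Psi(u/\rho)}{m\rho^q},\qquad\qquad\Lambda(u)\ge\operatorname{Leb}\{w>\sigma\}\,\Psi(u/\sigma),$$

and $\operatorname{Leb}\{w>\sigma\}>0$ by continuity.

Taking $\rho=1$, we see that $\Lambda$ is finite, continuous and strictly decreasing on $[z_0,\infty)$. Letting also $\sigma\uparrow1$ gives $\log\Lambda(u)\sim-u^2/2$. This proves the claims about $A_n$. Taking instead $\rho<\sigma<1$ gives

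$$\int_{\{w>\rho\}}\Psi(u/w)\sim\Lambda(u)\quad\text{as }u\to\infty,\ \text{ for every }\rho\in(0,1). \tag{2.5}$$

Set $v_n:=e^{\delta_n}u_n$. Since $A_n^2\asymp\log n$, we have $(v_n^2-A_n^2)/2\to x$. So, uniformly on $\{w>\rho\}$,

$$\Psi(v_n/w)=\Psi(A_n/w)\exp\{-x/w^2+o(1)\}.$$

By (2.5), every limit point of $\Lambda(v_n)/\Lambda(A_n)$ lies between $e^{-x}$ and $e^{-x/\rho^2}$. Letting $\rho\uparrow1$ gives $\Lambda(v_n)/h\to e^{-x}$. By (2.5) with $\rho=2^{-1/q}$, the integral over $S_n$ is asymptotic to $\Lambda(v_n)$. □

The next result is the Gaussian form of Theorem 1. It does not require (2.2).

**Theorem 2.** *Let $Y_n:=G_n/(m^{1/2-\beta}f^\beta)$. For every sequence $a_n$ satisfying (2.1) and every $x\in\mathbb R$,*

$$P_n:=\Pr\Big\{\sup_{D_{a_n}}|Y_n|\le A_n+x/A_n\Big\}\to\exp\{-e^{-x}\}.$$

*Proof.* Put $u_n:=A_n+x/A_n$ and fix $L\ge2$. Cut the line into blocks $B_j:=[jLh,(j+1)Lh]$, $j\in\mathbb Z$. Split each block into a main interval $I_j$ of length $(L-1)h$, followed by a gap $I_j'$ of length $h$. Let

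$$p_j:=\Pr\Big\{\sup_{I_j}|Y_n|>u_n\Big\},\qquad p_j':=\Pr\Big\{\sup_{I_j'}|Y_n|>u_n\Big\}.$$

Let $J^+$ index the blocks that meet $D_{a_n}$, and $J^-\subset J^+$ those contained in $D_{a_n}$. By (2.4) there is $0\le\delta=\delta_n=o(1/\log n)$ such that, for all $j\in J^+$,

$$e^{-\delta}\le f(s)/f(y)\le e^{\delta}\quad\text{whenever }y\in B_j\text{ and }\operatorname{dist}(s,B_j)\le h. \tag{2.6}$$

In particular, $J^+$ is finite because $f$ is integrable, and the blocks indexed by $J^-$ cover $\{f\ge m/2\}$.

We first treat one block. Let $j\in J^+$ and $y\in B_j$, and let $I$ be $I_j$ or $I_j'$, of length $\lambda h$. We have

$$\mathbb E\,G_n(t)G_n(t')=\frac1{h\|K\|_2^2}\int K\Big(\frac{t-s}h\Big)K\Big(\frac{t'-s}h\Big)f(s)\,ds.$$

With $f$ replaced by 1, this is the covariance of $\xi(t/h)$. By (2.6), the covariance of $G_n$ on $I$ therefore lies, in the positive semidefinite order, between those of the two processes $(e^{\pm\delta}f(y))^{1/2}\xi(t/h)$. Moreover, on $I$ the weight $f^\beta$ is within a factor $e^{\delta/2}$ of $f^\beta(y)$. Anderson's inequality now gives

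$$\Pr\Big\{\sup_{[0,\lambda]}|\xi|>\frac{e^{\delta}u_n}{w(y)}\Big\}\le\Pr\Big\{\sup_I|Y_n|>u_n\Big\}\le\Pr\Big\{\sup_{[0,\lambda]}|\xi|>\frac{e^{-\delta}u_n}{w(y)}\Big\}. \tag{2.7}$$

Since $w\le1$, both levels tend to infinity uniformly in $j$ and $y$. So by (1.3) the outer terms equal $(1+o(1))\lambda\Psi(e^{\pm\delta}u_n/w(y))$ uniformly, and $\max_{J^+}p_j\to0$.

Average (2.7) over $y\in B_j$, an interval of length $Lh$, and sum over $j$. For both $J=J^-$ and $J=J^+$, Lemma 2 yields

$$\sum_{j\in J}p_j\to\Big(1-\frac1L\Big)e^{-x},\qquad\sum_{j\in J}p_j'\to\frac{e^{-x}}L.$$

The restrictions of $Y_n$ to the main intervals are independent, because they depend on the increments of $W\circ F$ over non-overlapping intervals. Hence

$$\prod_{j\in J^+}(1-p_j)-\sum_{j\in J^+}p_j'\ \le\ P_n\ \le\ \prod_{j\in J^-}(1-p_j).$$

Both products tend to $\exp\{-(1-1/L)e^{-x}\}$. Let $n\to\infty$ and then $L\to\infty$. □

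*Proof of Theorem 1.* By Lemma 1 there are numbers $\varepsilon_n=o(1/\log n)$ such that the event

$$E_n:=\{|f_n-f|\le\varepsilon_n\bar f\ \text{ on }\mathbb R\}$$

has probability tending to 1. On $E_n$,

$$D_{a_n/2}\subset\hat D_{a_n}\subset D_{2a_n}. \tag{2.8}$$

Since $\bar f\le2f$ on $D_{2a_n}$, we also have on $E_n$

$$\sup_{\hat D_{a_n}}\Big|\log\frac{f_n}f\Big|\le3\varepsilon_n,\qquad\Big|\log\frac{\|f_n\|_\infty}m\Big|\le3\varepsilon_n. \tag{2.9}$$

We begin with the centering. Let $u_n=A_n+x/A_n$. By (2.9), $|\log(\hat w/w)|\le3\varepsilon_n$ on $\hat D_{a_n}$. So (2.8) and the monotonicity of $\Psi$ give, on $E_n$,

$$\int_{D_{a_n/2}}\Psi(e^{3\varepsilon_n}u_n/w)\le\hat\Lambda(u_n)\le\int_{\mathbb R}\Psi(e^{-3\varepsilon_n}u_n/w).$$

By Lemma 2, both bounds are asymptotic to $e^{-x}h$. Taking $x=\pm\eta$ for any fixed $\eta>0$, we get on $E_n$

$$\hat\Lambda(A_n-\eta/A_n)>h>\hat\Lambda(A_n+\eta/A_n).$$

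Since $\hat w\le1$, the function $\hat\Lambda$ is continuous and strictly decreasing on $[z_0,\infty)$. Thus the largest root of (2.3) exists and lies within $\eta/A_n$ of $A_n$. This shows that

$$A_n(\hat A_n-A_n)\to0\quad\text{in probability.} \tag{2.10}$$

We turn to the statistic. Let $M_n:=\sup_{\hat D_{a_n}}|Y_n|$. The sequences $a_n/2$ and $2a_n$ both satisfy (2.1), and neither $A_n$ nor $Y_n$ depends on $a_n$. By (2.8) and Theorem 2, $A_n(M_n-A_n)$ therefore converges in distribution to the double exponential law. In particular $M_n=O_P(\sqrt{\log n})$.

On $D_{2a_n}$ we have $f\ge\bar f/2$, so for a constant $C'$,

$$\bigg|\frac{\sqrt{nh}\,(f_n-f)}{\|K\|_2\,m^{1/2-\beta}f^\beta}-Y_n\bigg|\le C'\,\frac{|Z_n-G_n|+\sqrt{nh}\,|\mathbb Ef_n-f|}{\bar f^\beta}.$$

The right side is uniformly $o_P(1/\sqrt{\log n})$, by Lemma 1, the boundedness of $\bar f^{1/2-\beta}$, and (2.2). Together with (2.8) and (2.9), this gives

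$$T_n=\big(1+O_P(\varepsilon_n)\big)\big(M_n+o_P(1/\sqrt{\log n})\big)=M_n+o_P(1/A_n). \tag{2.11}$$

By (2.10) and (2.11),

$$\hat A_n(T_n-\hat A_n)=(1+o_P(1))\big(A_n(M_n-A_n)+o_P(1)\big),$$

and the theorem follows. □

The proof nowhere uses $\beta>0$ or $K\ge0$. It therefore also covers $\beta=0$, with (2.2) assumed for that value, and kernels of higher order that satisfy (K$_\alpha$). It does use $\beta<1/2$, which makes $w^q$ integrable in Lemma 2.

## References

[1] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.* Proc. Amer. Math. Soc. **6** (1955), 170–176.

[2] P. J. Bickel and M. Rosenblatt, *On some global measures of the deviations of density function estimates.* Ann. Statist. **1** (1973), 1071–1095.

[3] C. Borell, *The Brunn–Minkowski inequality in Gauss space.* Invent. Math. **30** (1975), 207–216.

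[4] E. Giné, V. Koltchinskii and L. Sakhanenko, *Convergence in distribution of self-normalized sup-norms of kernel density estimators.* High Dimensional Probability III, Progr. Probab. **55**, Birkhäuser, 2003, 241–253.

[5] E. Giné, V. Koltchinskii and L. Sakhanenko, *Kernel density estimators: convergence in distribution for weighted sup-norms.* Probab. Theory Related Fields **130** (2004), 167–198.

[6] E. Giné, V. Koltchinskii and J. Zinn, *Weighted uniform consistency of kernel density estimators.* Ann. Probab. **32** (2004), 2570–2605.

[7] E. Giné and R. Nickl, *Confidence bands in density estimation.* Ann. Statist. **38** (2010), 1122–1170.

[8] A. S. Kartashov and A. I. Sakhanenko, *About conditions of Gaussian approximation of kernel estimates for distribution density.* Sib. Èlektron. Mat. Izv. **12** (2015), 766–776.

[9] A. S. Kartashov and A. I. Sakhanenko, *On sufficient conditions for a Gaussian approximation of kernel estimates for distribution densities.* Sib. Èlektron. Mat. Izv. **15** (2018), 1530–1552.

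[10] J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I.* Z. Wahrsch. Verw. Gebiete **32** (1975), 111–131.

[11] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

[12] P. Lévy, *Théorie de l'addition des variables aléatoires.* Gauthier-Villars, 1937.

[13] J. Pickands III, *Upcrossing probabilities for stationary Gaussian processes.* Trans. Amer. Math. Soc. **145** (1969), 51–73.

[14] B. W. Silverman, *Weak and strong uniform consistency of the kernel estimate of a density and its derivatives.* Ann. Statist. **6** (1978), 177–184.
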